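# A superlinear lower bound for the conditioning of regular reductions of singular Hermitian systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** A consistent semidefinite system of order $n$ and nullity $d$ can be made regular by setting $d$ unknowns equal to zero. It is known that these can be chosen so that the smallest positive eigenvalue is divided by at most $1+d(n-d)$. For real matrices, Goreinov, Tyrtyshnikov and Zamarashkin conjectured that the factor $n$ suffices. We show that no linear bound holds for complex Hermitian matrices: for $d\le n/2$, the best choice may lose a factor $\frac14(n-d)\,d^{\gamma}$, where $\gamma=\log_3(4/3)=0.26\ldots$ We also give explicit complex systems of order $n=2\cdot3^h$ that the polynomially accelerated Jacobi method solves in one step. On each of their regular reductions, the best polynomial acceleration of that method needs of the order of $n^{\log_32}$ steps in the worst case. The real conjecture is not decided here.

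**Keywords:** Singular linear systems, conditioning, polynomial acceleration, principal submatrices.

## 1. Introduction and notation

Let $A$ be a complex Hermitian positive semidefinite matrix of order $n$ and nullity $d$, $0<d<n$, and let $b\in R(A)$. The system

$$Ax=b \tag{1.1}$$

can be treated iteratively as it stands. One can also select a set $J$ of $n-d$ indices for which the principal submatrix $A_J$ is nonsingular, set the other unknowns equal to zero and solve

$$A_Jx_J=b_J. \tag{1.2}$$

We call (1.2) a *regular reduction* of (1.1). Fixing one nodal value in a Neumann problem is the familiar instance (cf. [1]).

The first approach was analysed by Notay [8]. Let $B$ be the preconditioning matrix, taken here to be diagonal and positive definite. By [8, Theorem 4.2], the scheme associated with a polynomial $p_k$ of degree $k$, $p_k(1)=1$, multiplies the $A$-seminorm of the error by at most

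$$M_k=\max_{\nu\in\sigma(B^{-1}A)\setminus\{0\}}|p_k(1-\nu)|. \tag{1.3}$$

Inequality (3.4) of [8] compares the smallest positive eigenvalue $\nu_{\min}$ with the Rayleigh quotient on a subspace complementary to $N(A)$. For coordinate subspaces it reads

$$\nu_{\min}(B^{-1}A)\ge\nu_{\min}(B_J^{-1}A_J). \tag{1.4}$$

We ask how far (1.4) can be reversed when $J$ is chosen as well as possible. The best constant is

$$\tau(n,d)=\sup_{A,B}\ \min_J\ \frac{\nu_{\min}(B^{-1}A)}{\nu_{\min}(B_J^{-1}A_J)}. \tag{1.5}$$

This constant is known in another form. Its square root is the least number that bounds, for every $n\times d$ matrix with orthonormal columns, the norm of the inverse of some $d\times d$ submatrix. A submatrix of maximal volume gives $\tau(n,d)\le1+d(n-d)$, as shown by Hong and Pan [4] and by Goreinov, Tyrtyshnikov and Zamarashkin [2].

It was conjectured in [2] that the real analogue of $\tau(n,d)$ is at most $n$. Sengupta and Pautov [11] proved this for $d=2$, and Nesterenko [7] obtained real examples with the value $n$ from series-parallel graphs. In the complex case, the examples of Nesterenko [6] with $d=2$ give $(3+\sqrt3)n/4$ when $4$ divides $n$. All earlier lower bounds known to us are linear in $n$.

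We shall prove that, for $1\le d\le n/2$,

$$\tau(n,d)=\tau(n,n-d)\ \ge\ 1+\tfrac14(n-d)\,d^{\gamma},\qquad \gamma=\log_3\tfrac43=0.2618\ldots \tag{1.6}$$

The complex form of the conjecture thus fails by a power of $n$, and some power of $d$ must appear in the maximal volume bound.

Section 2 collects the needed facts on coordinate complements. Section 3 introduces a substitution which multiplies the order by 3 and the loss by at least 4, and (1.6) is deduced in Section 4. In Section 5 we find the spectra of all regular reductions of an explicit family and bound (1.3) from below. Some remarks close the paper.

**Notation**

The scalar product is $(x,y)=x^*y$, and $\|\cdot\|$ is the euclidean or spectral norm. We write $N(A)$, $R(A)$ and $\sigma(A)$ for the null space, range and spectrum of $A$, and $\lambda_{\min}(A)$ for the smallest eigenvalue. The ratio of the largest to the smallest positive eigenvalue is $\kappa(A)$.

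For a set $T$ of indices, $T^c$ is its complement, $x_T$ is the restriction of $x$ to $T$, and $\mathbb C^T$ is the space of vectors supported on $T$.

With $\omega=e^{2\pi i/3}$, the vectors

$$f_j=\tfrac1{\sqrt3}\,(1,\ \omega^j,\ \omega^{2j})^{\mathsf T},\qquad j=0,1,2,$$

form an orthonormal basis of $\mathbb C^3$.

## 2. Coordinate complements

The facts in this section are standard (cf. [2,4]). We include the short proofs.

A set $T$ is *admissible* for a subspace $N$ of $\mathbb C^n$ if $z\mapsto z_T$ is a bijection from $N$ onto $\mathbb C^T$. Equivalently, $\mathbb C^{T^c}$ is complementary to $N$. Hence (1.2) is a regular reduction exactly when $J^c$ is admissible for $N(A)$. For $0<\dim N<n$ we put

$$\eta(N,T)=\max_{z\in N,\ z\ne0}\frac{\|z_{T^c}\|^2}{\|z_T\|^2},\qquad \eta(N)=\min_{T\ \text{admissible}}\eta(N,T). \tag{2.1}$$

**Theorem 2.1.** *Let $N\subset\mathbb C^n$ have dimension $d$, $0<d<n$, and let $P$ be the orthogonal projector onto $N^\perp$. Let $T$ be admissible for $N$ and let $J=T^c$. Then:*

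(1) *$J$ is admissible for $N^\perp$, and $\eta(N^\perp,J)=\eta(N,T)$;*

(2) *$\lambda_{\min}(P_J)=\lambda_{\min}((I-P)_T)=1/(1+\eta(N,T))$;*

(3) *$\eta(N)\le d(n-d)$.*

*Moreover,*

$$\tau(n,d)=\tau(n,n-d)=1+\sup_{\dim N=d}\eta(N). \tag{2.2}$$

**Proof.** List the indices of $T$ first. There is a matrix $X$ such that

$$N=R\begin{pmatrix}I\\X\end{pmatrix},\qquad N^\perp=R\begin{pmatrix}-X^*\\I\end{pmatrix},$$

and $\eta(N,T)=\|X\|^2$. This gives (1). Forming the two orthogonal projectors gives $P_J=(I+XX^*)^{-1}$ and $(I-P)_T=(I+X^*X)^{-1}$, whence (2).

Take a matrix whose columns form a basis of $N$, and let $T$ index a minor of order $d$ of largest modulus. By Cramer's rule the entries of $X$ then have modulus at most 1, whence (3).

In (1.5) we may assume $B=I$, on replacing $A$ by $B^{-1/2}AB^{-1/2}$. If $N(A)=N$, then $A-\nu_{\min}(A)P$ is positive semidefinite. By (2), the ratio in (1.5) is therefore at most $1+\eta(N,T)$, with equality for $A=P$. Together with (1), this proves (2.2). □

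**Remark.** For subspaces of $\mathbb C^n\oplus\mathbb C$ we have

$$\eta(N\oplus\{0\})=\eta(N\oplus\mathbb C)=\eta(N). \tag{2.3}$$

Indeed, the new index belongs to no admissible set in the first case and to all of them in the second, and $X$ only acquires a zero row or column.

## 3. Substitution of subspaces

A *cell* of order $m$ is a pair $(f,W)$, where $W$ is a subspace of $\mathbb C^m$ and $f$ is a unit vector orthogonal to $W$. We write $w=\dim W$ and $H=W\oplus\operatorname{span}\{f\}$, and attach two numbers to the cell.

If $T$ is admissible for $W$, there is a unique vector $x$ such that

$$x\in f+W,\qquad x_T=0. \tag{3.1}$$

The *width* $p$ is the minimum of $\|x\|^2$ over these sets $T$.

If $T$ is admissible for $H$, there is a unique vector $y$ such that

$$y\in\mathbb C^T,\qquad (y,v)=(f,v)\quad\text{for all }v\in H. \tag{3.2}$$

The *length* $q$ is the minimum of $\|y\|^2$ over these sets $T$.

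Let $N\subset\mathbb C^n$ have dimension $d$, $0<d<n$. Substituting the cell for each coordinate gives the subspace

$$N'=\{(z_1f+w_1,\dots,z_nf+w_n);\ z\in N,\ w_1,\dots,w_n\in W\} \tag{3.3}$$

of $\mathbb C^{mn}$, which has dimension $d+nw$. The operation and its terminology are modelled on the composition of two-terminal networks by Moore and Shannon [5].

**Theorem 3.1.** *Let $T'$ be admissible for $N'$, and let $T_i$ be its part in the $i$th block. Then:*

(1) *each $T_i$ has $w$ or $w+1$ elements;*

(2) *the set $T=\{i;\ |T_i|=w+1\}$ is admissible for $N$;*

(3) *$\eta(N',T')\ge pq\,\eta(N,T)$.*

*In particular, $\eta(N')\ge pq\,\eta(N)$.*

**Proof.** The space $N'$ contains a copy of $W$ supported on the $i$th block, so restriction to $T_i$ is injective on $W$. Every block of a vector of $N'$ lies in $H$, so restriction to $T_i$ maps $H$ onto $\mathbb C^{T_i}$. This proves (1). It also shows that $T_i$ is admissible for $W$ when $i\notin T$, and for $H$ when $i\in T$. From $|T'|=d+nw$ we get $|T|=d$.

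For $i\notin T$, let $v_i$ be the vector (3.1) associated with $T_i$. It lies in $f+W$, vanishes on $T_i$, and satisfies $\|v_i\|^2\ge p$.

For $i\in T$, let $y_i$ be the vector (3.2) associated with $T_i$, and let $v_i$ be the vector of $H$ which agrees with $y_i/\|y_i\|^2$ on $T_i$. Then $(f,v_i)=(y_i,v_i)=1$, so again $v_i\in f+W$. Further,

$$\|(v_i)_{T_i}\|^2=\|y_i\|^{-2}\le1/q.$$

For every $z\in N$, the vector $z'=(z_1v_1,\dots,z_nv_n)$ thus belongs to $N'$ and satisfies

$$\|z'_{T'}\|^2\le\frac1q\|z_T\|^2,\qquad \|z'_{(T')^c}\|^2\ge p\,\|z_{T^c}\|^2. \tag{3.4}$$

If $z_T=0$, then $z'_{T'}=0$. Hence $z'=0$ by admissibility of $T'$, and so $z=0$. As $|T|=d$, this proves (2). Applying (3.4) to a vector $z$ which attains the maximum in (2.1) gives (3). □

We shall use two cells.

*The repetition cell*

Take $W=\{0\}$ and $f=m^{-1/2}(1,\dots,1)^{\mathsf T}$. In (3.1), $T$ is empty and $x=f$. In (3.2), $y$ is $\sqrt m$ times a coordinate vector. Hence

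$$w=0,\qquad pq=m. \tag{3.5}$$

*The triangular cell*

Take $m=3$, $f=f_0$ and $W=\operatorname{span}\{f_1\}$. In (3.1), $x=f_0+tf_1$ has a zero entry. All entries of $f_0$ and $f_1$ have the same modulus, so $|t|=1$ and $\|x\|^2=2$.

In (3.2), $y-f_0$ is orthogonal to $H$, so $y=f_0+tf_2$. Since $T$ has two elements, $y$ has a zero entry, and again $\|y\|^2=2$. Hence

$$w=1,\qquad pq=4. \tag{3.6}$$

This cell is a normalized form of the representation of the four-point line by sixth roots of unity, well known in matroid theory (cf. [12]). The property we need is that its product $pq$ exceeds its order.

## 4. Lower bounds

Let $N_0$ be the span of $(1,i)^{\mathsf T}$ in $\mathbb C^2$, so that $\eta(N_0)=1$. Let $N_{h+1}$ be obtained from $N_h$ by substituting the triangular cell. By Theorem 3.1 and (3.6),

$$N_h\subset\mathbb C^{2\cdot3^h},\qquad \dim N_h=3^h,\qquad \eta(N_h)\ge4^h. \tag{4.1}$$

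The main result follows by adjusting the dimensions.

**Theorem 4.1.** *For complex Hermitian matrices and $1\le d\le n/2$,*

$$\tau(n,d)=\tau(n,n-d)\ge1+\tfrac14(n-d)\,d^{\gamma},\qquad\gamma=\log_3\tfrac43. \tag{4.2}$$

*The bound is realized with $B=I$ and with an orthogonal projector as $A$.*

**Proof.** Choose $h\ge0$ with $3^h\le d<3^{h+1}$. Since $n-d\ge3^h$, there is an integer $m\ge1$ such that

$$(2m-1)3^h\le n-d<(2m+1)3^h.$$

In particular $m>(n-d)/3^{h+1}$.

Substitute the repetition cell of order $m$ in $N_h$. By (3.5) and (4.1), the resulting subspace has dimension $3^h\le d$, codimension $(2m-1)3^h\le n-d$, and $\eta\ge m4^h$. By (2.3) it can be extended to a subspace $N\subset\mathbb C^n$ of dimension $d$ with

$$\eta(N)\ge m4^h>\tfrac14(n-d)\left(\tfrac43\right)^{h+1}>\tfrac14(n-d)\,d^\gamma.$$

It remains to apply Theorem 2.1 to $N$ and to $N^\perp$. □

The same constant governs rank-revealing factorizations and approximation by columns (cf. [2,4,9]). The usual limiting argument gives the following consequence, in which eigenvalues and singular values are numbered in decreasing order.

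**Corollary 4.1.** *Let $0<r<n$, $\delta=\min(r,n-r)$ and $c=\frac14(n-\delta)\delta^\gamma$. There is a complex Hermitian positive definite matrix $G$ of order $n$ such that, for every set $J$ of $r$ indices:*

(1) *the Schur complement of $G_J$ in $G$ has norm at least $c\,\lambda_{r+1}(G)$;*

(2) *if $F=G^{1/2}$ and $\Pi$ is the orthogonal projector onto the span of the columns of $F$ indexed by $J$, then $\|F-\Pi F\|\ge\sqrt c\,\sigma_{r+1}(F)$.*

**Proof.** By Theorem 4.1 there is an orthogonal projector $P$ of rank $r$ whose null space $N$ satisfies $\eta(N)\ge c$. Put $G=P+\epsilon(I-P)$ with $0<\epsilon<1$, so that $\lambda_{r+1}(G)=\epsilon$.

Let $T=J^c$. If $T$ is admissible for $N$, then $\lambda_{\min}((I-P)_T)\le1/(1+c)$ by Theorem 2.1. Otherwise some nonzero vector of $\mathbb C^T$ is orthogonal to $N$, and $(I-P)_T$ is singular. Since $\epsilon G^{-1}=(I-P)+\epsilon P$, in both cases

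$$\epsilon\,\lambda_{\min}\big((G^{-1})_T\big)\le\frac1{1+c}+\epsilon\le\frac1c$$

for $\epsilon$ small enough, independently of $J$. The Schur complement is the inverse of $(G^{-1})_T$, whence (1). Bordered by zeros, it equals $(F-\Pi F)^*(F-\Pi F)$, whence (2). □

## 5. An explicit family

A large condition number does not by itself force slow convergence, since a polynomial scheme may exploit gaps in the spectrum. We now show that the reductions associated with (4.1) have no useful gaps.

Let $A^{(h)}$ be the orthogonal projector with null space $N_h$. It has order $n=2\cdot3^h$ and, by (3.3), is given by

$$A^{(0)}=\frac12\begin{pmatrix}1&i\\-i&1\end{pmatrix},\qquad A^{(h+1)}=A^{(h)}\otimes f_0f_0^*+I\otimes f_2f_2^*. \tag{5.1}$$

Since $\bar f_2=f_1$, induction gives

$$A^{(h)}+\overline{A^{(h)}}=I. \tag{5.2}$$

The Jacobi preconditioning matrix is therefore $B=\frac12I$, and $2$ is the only positive eigenvalue of $B^{-1}A^{(h)}$. With $p_1(z)=(1+z)/2$ we get $M_1=0$ in (1.3), so the singular system is solved in one step.

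### 5.1. The spectra of the regular reductions

**Lemma 5.1.** *Let $A^{(h+1)}_{J'}$ be the matrix of a regular reduction, and let $r=3^h$. There is a regular reduction $A^{(h)}_J$, with eigenvalues $\mu_1,\dots,\mu_r$, such that*

$$\det\big(\lambda I-A^{(h+1)}_{J'}\big)=9^{-r}\prod_{j=1}^r\Big[\lambda(3\lambda-2)^2-\mu_j(3\lambda^2-3\lambda+1)\Big]. \tag{5.3}$$

**Proof.** Apply Theorem 3.1 to $T'=(J')^c$. It provides a set $T$ admissible for $N_h$. We put $J=T^c$, so that $|T|=|J|=r$. The part $J_i$ of $J'$ in the $i$th block has one element for $i\in T$ and two for $i\in J$.

Let $u_i$ and $g_i$ be the restrictions of $f_0$ and $f_2$ to $J_i$. Then

$$\|u_i\|^2=\|g_i\|^2=|J_i|/3,\qquad |(g_i,u_i)|=1/3,$$

where the last equality uses $(f_2,f_0)=0$ when $|J_i|=2$. Let $U$ and $E$ be block diagonal with blocks $u_i$ and $g_ig_i^*$. By (5.1),

$$A^{(h+1)}_{J'}=E+UA^{(h)}U^*.$$

It suffices to prove (5.3) for $\lambda\ne0,\frac13,\frac23$. We have

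$$\det(\lambda I-E)=\big[\lambda(3\lambda-1)(3\lambda-2)/9\big]^r. \tag{5.4}$$

The matrix $\Gamma=U^*(\lambda I-E)^{-1}U$ is diagonal, with entries

$$\frac{\|u_i\|^2}{\lambda}+\frac{|(g_i,u_i)|^2}{\lambda(\lambda-\|g_i\|^2)}.$$

These are equal to

$$\alpha=\frac1{3\lambda-1}\quad(i\in T),\qquad \beta=\frac{2\lambda-1}{\lambda(3\lambda-2)}\quad(i\in J).$$

Write $A^{(h)}=VV^*$, where $V$ has $r$ orthonormal columns, and let $V_J$ consist of the rows of $V$ indexed by $J$. Then

$$V^*\Gamma V=\alpha I+(\beta-\alpha)V_J^*V_J.$$

Since $V_J$ is square, $V_J^*V_J$ has the same eigenvalues as $V_JV_J^*=A^{(h)}_J$. Therefore

$$\frac{\det\big(\lambda I-A^{(h+1)}_{J'}\big)}{\det(\lambda I-E)}=\det(I-V^*\Gamma V)=\prod_{j=1}^r\big[1-\alpha-(\beta-\alpha)\mu_j\big].$$

Finally,

$$1-\alpha=\frac{3\lambda-2}{3\lambda-1},\qquad \beta-\alpha=\frac{3\lambda^2-3\lambda+1}{\lambda(3\lambda-1)(3\lambda-2)},$$

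and multiplication by (5.4) gives (5.3). □

Recursions of this kind are familiar from Laplacians on self-similar graphs [10]. Here the eigenvalues at level $h+1$ are the preimages of those at level $h$ under

$$\psi(\lambda)=\frac{\lambda(3\lambda-2)^2}{3\lambda^2-3\lambda+1}. \tag{5.5}$$

To locate them, put $\lambda=\sin^2\theta$ and observe that

$$\tfrac14\big(3e^{3i\theta}+e^{-i\theta}\big)=(1-3\lambda)\cos\theta+i(2-3\lambda)\sin\theta.$$

The squared modulus of this number is $3\lambda^2-3\lambda+1$. Hence

$$\psi(\sin^2\theta)=\sin^2\Theta(\theta),\qquad \Theta(\theta)=3\theta+\arg\big(3+e^{-4i\theta}\big), \tag{5.6}$$

with the principal value of the argument. Clearly $\Theta(l\pi/2)=3l\pi/2$ for every integer $l$. Further, with $\zeta=e^{-4i\theta}$,

$$\Theta'(\theta)=3-4\operatorname{Re}\frac{\zeta}{3+\zeta}=3-4\,\frac{1+3\cos4\theta}{10+6\cos4\theta}\ge2. \tag{5.7}$$

The $h$th iterate $\Theta^h$ thus maps $[0,\pi/2]$ increasingly onto $[0,3^h\pi/2]$, with derivative at least $2^h$.

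**Theorem 5.1.** *All regular reductions $A^{(h)}_J$ have the same spectrum. It consists of the simple eigenvalues $\sin^2\theta_j$, where*

$$\Theta^h(\theta_j)=(2j-1)\pi/4,\qquad j=1,\dots,3^h. \tag{5.8}$$

*Moreover:*

(1) *every $\theta\in[0,\pi/2]$ is within $\pi/2^{h+2}$ of some $\theta_j$;*

(2) *$\cot^2(\pi/2^{h+2})\le\kappa\big(A^{(h)}_J\big)\le2\cdot4^h-1$;*

(3) *$\kappa\big(D^{-1}A^{(h)}_J\big)\ge\frac12\kappa\big(A^{(h)}_J\big)$ for every positive definite diagonal matrix $D$.*

**Proof.** For $h=0$ the only eigenvalue is $\frac12$. By (5.6), each $\mu\in(0,1)$ has three distinct preimages under $\psi$ in $(0,1)$, and these are the roots of the corresponding cubic factor in (5.3). By induction, the eigenvalues at level $h$ are simple and are the solutions in $(0,1)$ of $\psi^h(\lambda)=\frac12$, where $\psi^h$ is the $h$th iterate. This is (5.8).

Every point of $[0,3^h\pi/2]$ is within $\pi/4$ of one of the right-hand sides of (5.8). Since $(\Theta^h)'\ge2^h$, (1) follows.

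Let $\ell_h=\sin^2\theta_1$ be the smallest eigenvalue. By (5.2) the spectrum is symmetric about $\frac12$, so

$$\kappa\big(A^{(h)}_J\big)=(1-\ell_h)/\ell_h=\cot^2\theta_1.$$

Taking $\theta=0$ in (1) gives the lower bound in (2). On $[0,1]$ we have $\psi(\lambda)\le4\lambda$, because $(3\lambda-2)^2\le4(3\lambda^2-3\lambda+1)$. Hence $\ell_h\le\psi(\ell_{h+1})\le4\ell_{h+1}$. It follows that $\ell_h\ge\frac12 4^{-h}$, which is the upper bound.

Let $s$ be the smallest diagonal entry of $D$. The corresponding coordinate vector shows that the largest eigenvalue of $D^{-1}A^{(h)}_J$ is at least $1/(2s)$. The smallest is at most $\ell_h/s$. Their ratio is at least $1/(2\ell_h)$, whence (3). □

### 5.2. Polynomial acceleration

For the Jacobi splitting of a regular reduction, the factor (1.3) becomes

$$M_k=\max_j\big|p_k(1-2\sin^2\theta_j)\big|.$$

**Theorem 5.2.** *For every regular reduction of $A^{(h)}$ and every polynomial $p_k$ of degree at most $k$ with $p_k(1)=1$, the accelerated Jacobi scheme satisfies*

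$$M_k\ge1-\frac{\pi^2k^2}{8\cdot4^h}. \tag{5.9}$$

*The least degree $k_*$ for which $M_k\le\frac12$ can be achieved satisfies, with $n=2\cdot3^h$,*

$$\frac2\pi\left(\frac n2\right)^{\log_32}\le k_*\le\left(\frac n2\right)^{\log_32}. \tag{5.10}$$

**Proof.** The function $t(\theta)=\operatorname{Re}p_k(\cos2\theta)$ is a real trigonometric polynomial of degree at most $2k$. It is even, has period $\pi$, and satisfies $t(0)=1$. Its maximum modulus $L\ge1$ over the real line is therefore attained at some $\theta_*\in[0,\pi/2]$, where $t'(\theta_*)=0$.

Bernstein's inequality, applied twice, gives $|t''|\le4k^2L$. By Theorem 5.1(1) we can choose $j$ with $|\theta_j-\theta_*|\le\pi/2^{h+2}$. Taylor's formula then gives

$$M_k\ge|t(\theta_j)|\ge L\left(1-2k^2\frac{\pi^2}{4^{h+2}}\right).$$

This proves (5.9) when its right-hand side is positive, and otherwise there is nothing to prove. Since $2^h=(n/2)^{\log_32}$, the lower bound in (5.10) follows.

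The upper bound is trivial for $h=0$. For $h\ge1$, put $\kappa=\kappa(A_J^{(h)})$. The Chebyshev method (cf. [8, (5.25)]) has

$$M_k\le2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^k\le2e^{-2k/\sqrt\kappa}.$$

With $\kappa<2\cdot4^h$ and $k=2^h$, this is less than $2e^{-\sqrt2}<\frac12$. □

**Remark.** The lower bound also holds in the worst case for the conjugate gradient method, although its polynomials depend on the data. Greenbaum [3] showed that, for a positive definite matrix and each $k$, there is an initial error for which the relative energy norm of the $k$th conjugate gradient error equals the minimum of $M_k$ over all $p_k$.

## 6. Concluding remarks

The conclusion of [8] favours applying polynomial acceleration to the singular system itself. Theorem 5.2 shows how much may be lost by first making the system regular. One step is replaced by a number of steps of order $n^{0.63\ldots}$, whichever unknowns are removed. The matrices (5.1) are dense, but the recursion applies them to a vector in $O(n)$ operations.

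The effect is already visible for $n=6$. By (5.3), every nonsingular principal submatrix of order 3 of $A^{(1)}$ has the eigenvalues $\frac12$ and $(3\pm\sqrt5)/6$, so that

$$\tau(6,3)\ge\tfrac32(3+\sqrt5)=7.85\ldots$$

Two questions remain open. The first is the exact growth of $\max_d\tau(n,d)$. Theorems 2.1 and 4.1 place its exponent between $\log_34=1.26\ldots$ and $2$, and Theorem 5.1 shows that $\log_34$ is exact for the family (5.1).

The second is the real conjecture of [2]. Separating real and imaginary parts turns (5.1) into real symmetric examples. Our bounds apply to these only when the two real unknowns representing a complex one are kept or removed together.

Theorem 3.1 holds over the reals with the same proof, however. A single real cell with $pq>m$ would therefore give real subspaces of $\mathbb R^{2m^h}$ with $\eta\ge(pq)^h$. Even a bound $n^{1+o(1)}$ in the real case thus requires the exact inequality $pq\le m$ for every real cell. For cells arising from two-terminal networks, this is the classical fact that length times width is at most the number of edges [5].
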